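# A classification of finite families of Increasing Positively Homogeneous functions by the complexity of optimizing their sums on the unit simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity alone does not make global optimization feasible. Sultanova showed that minimizing an Increasing Positively Homogeneous (IPH) function on the unit simplex is NP-hard, and concluded that the class needs further restrictions. We determine which restrictions work when the objective is a weighted sum of terms of prescribed kinds.

Let Γ be any finite family of continuous IPH functions. We consider three types of classes: functions whose sums are minimized at a vertex, convex functions, and, for each ρ ≥ 1, a class of generally nonconvex functions defined through submodularity on a geometric grid of ratio ρ. If Γ lies in one of these classes, and its functions and ρ are computable in polynomial time, then sums of its members can be minimized to accuracy ε in time polynomial in their size and log(1/ε). For every other Γ, approximating the minimum within some constant ratio is NP-hard. The same classification, with signs reversed, holds for maximization.

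For minimization with terms of at most k variables, the best vertex is within ratio k of the optimum. For k ≥ 3, any ratio below k − k/(k−1) is NP-hard to achieve in general.

# Chapter 1. Introduction

## 1.1 Global optimization of IPH functions

IPH functions are the basic objects of monotonic analysis [15], and their minimization on the unit simplex is the setting of the cutting angle method of [2]. Sultanova [16] proved this problem NP-hard by embedding a quartic form of the subset sum problem in an IPH function. The accuracy needed in that reduction depends on the instance and can be exponentially small.

The elementary examples listed in [16] include norms, Cobb–Douglas functions and square roots of quadratic forms. It is also observed there that nonnegative combinations of IPH functions are IPH. This suggests a question: *which building blocks can be added together without making the problem hard?*

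Sums of convex blocks lead to convex programming, and sums of concave blocks are minimized at a vertex. These are not the only possibilities. Consider
$$s(u,v)=\max\{v,\ \min(u,2v),\ u/2\}. \tag{1.1}$$
On the simplex, $s$ has a strict local minimum at $(1/2,1/2)$ and its global minimum at $(4/5,1/5)$. Nevertheless, weighted sums of the terms $s(x_i,x_j)$ and $\max(x_i,4x_j)$ can be minimized in polynomial time. If the 4 is replaced by 2 or 3, even approximating the minimum becomes NP-hard.

We answer the question for every finite family of continuous IPH blocks, without assuming smoothness or piecewise linearity. The proof attaches to the family the set of ratios $x_i/x_j$ that its sums can enforce. This set is empty, or is $\rho^{\mathbb Z}$ for some $\rho\ge1$, or is all of $(0,\infty)$. Each possibility leaves one feasible class.

## 1.2 Restricted classes of objective functions

Kreinovich and Kearfott [11] showed, in essence, that feasibility does not extend beyond convexity for classes closed under addition, positive multiples and linear substitutions. Our families need not be closed even under rescaling a variable, and the example above shows that rescaling can change the answer.

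Minimizing sums from a fixed family is also the subject of valued constraint satisfaction. Cohen, Cooper, Jeavons and Krokhin [7] classified the two-element domain. Thapper and Živný [17] classified finite-valued families on all finite domains. Over the rationals, Bodirsky, Mamino and Viola [4] found several tractable classes of piecewise linear homogeneous functions and proved that the submodular class is maximal. These results do not cover our problem, in which the domain is continuous, the blocks are arbitrary, and the constraint $\sum x_i=1$ joins all the variables.

We borrow the following ideas.

- Expressible functions and the maximum cut criterion come from [7, 17], and closure under limits is used in [5].
- Replacing one variable by copies joined along an expander is due to Papadimitriou and Yannakakis [14].
- Passing from a ratio to the sign of a difference goes back to Jagannathan [10].
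- Our grid classes use the Lovász extension [12]. On the grid itself, their defining condition is a multiplicative analogue of Murota's L-convexity [13].

## 1.3 Structure of the paper

Chapter 2 states the problems and the results that we cite. Chapter 3 introduces the feasible classes. Chapter 4 proves the classification (Theorem 4.6.2) and the bounds on the approximation ratio (Theorem 4.7.1). Chapter 5 concludes.

# Chapter 2. Complexity and approximation

## 2.1 The problems Min(Γ) and Max(Γ)

Write $|x|=\sum_i|x_i|$ and $\Delta=\{x\in\mathbb R^n_+:|x|=1\}$. The vertices of $\Delta$ are $e_1,\dots,e_n$. The indicator vector of a set $B$ is $\mathbf 1_B$, and $\mathbf 1$ is the vector of ones.

Throughout, an *IPH function* is a continuous $g:\mathbb R^k_+\to\mathbb R$ such that $g(x)\le g(y)$ for $x\le y$ and $g(\lambda x)=\lambda g(x)$ for $\lambda\ge0$. Every finite IPH function on the open orthant extends continuously to the closed one [6], so all such functions are covered.

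**Definition 2.1.1.** Let Γ be a fixed finite family of IPH functions. An instance of Min(Γ) or Max(Γ) is a function
$$f(x)=\sum_{i=1}^n a_ix_i+\sum_j w_j\,g_j\big(x_{i(j,1)},\dots,x_{i(j,k_j)}\big), \tag{2.1}$$
where $g_j\in\Gamma$, the numbers $a_i,w_j\ge0$ are rational, and indices may repeat within a term. The task is to minimize, or to maximize, $f$ on $\Delta$.

The linear part is only a convenience, since $g(x_i,\dots,x_i)=g(\mathbf 1)x_i$.

To *approximate within ratio* $r$ is to output a number in $[\mathrm{opt},\,r\cdot\mathrm{opt}]$ for a minimum, or in $[\mathrm{opt}/r,\,\mathrm{opt}]$ for a maximum. A function is *polynomial-time computable* if its value at a rational point can be found to accuracy δ in time polynomial in the length of the point and $\log(1/\delta)$. The same term applies to a real constant. Computability is needed only for our algorithms.

## 2.2 Known results

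**Theorem 2.2.1** ([3]). *There is a rational $\gamma\in(0,1)$ for which the following is NP-hard. Given a graph with $N$ vertices and degrees at most 3, and an integer $0\le K\le 3N/2$, distinguish between:*

- *(yes) some bipartition leaves at most $K$ edges uncut;*
- *(no) every bipartition leaves at least $K+\gamma N$ edges uncut.*

**Theorem 2.2.2** (see [1]). *There is $\kappa\in(0,1]$ such that, for all large $N$, one can construct in polynomial time a graph $X$ of bounded degree on $N$ vertices in which at least $\kappa|S|$ edges leave each set $S$ with $|S|\le N/2$.*

If τ is a median of $t_1,\dots,t_N$, integration over the level sets above and below τ gives
$$\sum_{ij\in X}|t_i-t_j|\ \ge\ \kappa\sum_i|t_i-\tau|. \tag{2.2}$$

**Theorem 2.2.3** ([8], with weights removed by duplicating vertices). *Let $k\ge3$ and let $\delta>0$ be small. For hypergraphs with $n$ vertices and edges of size at most $k$, it is NP-hard to distinguish those with an independent set of size at least $(1-\frac1{k-1}-\delta)n$ from those with no independent set of size at least $\delta n$. A set is independent if it contains no edge.*

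**Theorem 2.2.4** ([9, Section 4.3]). *Weak linear optimization over a convex body is possible in oracle-polynomial time, given a weak membership oracle, a ball inside the body and a ball containing it.*

# Chapter 3. Homogeneous functions and geometric grids

## 3.1 Homogeneous functions and their properties

Let $H$ be the set of all continuous positively homogeneous real functions of degree one on the orthants $\mathbb R^k_+$, $k\ge1$. All cones below are closed and contain 0, but need not be convex.

An IPH function $g$ is stable under relative errors:
$$(1-\delta)x\le y\le(1+\delta)x\ \Longrightarrow\ (1-\delta)g(x)\le g(y)\le(1+\delta)g(x). \tag{3.1}$$

**Lemma 3.1.1.** *Let $Z$ be a cone and $p,q\in H$. Suppose that $p\ge0$ on $Z$, and that $q\ge0$ at the zeros of $p$ in $Z$. For every $\eta>0$ there is $M>0$ such that $q+Mp\ge-\eta|x|$ on $Z$.*

*Proof.* On the compact set $\{x\in Z\cap\Delta:q(x)\le-\eta\}$, the function $p$ is positive, hence bounded away from zero, and $q$ is bounded. Choose $M$ accordingly and use homogeneity. □

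Take $p=|x-y|$ and $q=h(x)-h(y)$, and use $|y|\le|x|+|x-y|$. It follows that for $h\in H$ and $\eta>0$ there is $C$ with
$$h(x)\ge h(y)-\eta|x|-C|x-y|\quad\text{for all }x,y. \tag{3.2}$$

The *profile* of a function $h\in H$ of two variables is $\varphi(u)=h(u,1)$. The function is convex exactly when its profile is. For $\sigma>1$ and $r>0$, put
$$\begin{aligned}\Lambda_\sigma\varphi(r)&=\varphi(\sigma r)-(1+\sigma)\varphi(r)+\sigma\varphi(r/\sigma)\\&=h(\sigma r,1)+h(r,\sigma)-h(r,1)-h(\sigma r,\sigma).\end{aligned} \tag{3.3}$$
This is $r(\sigma-1)$ times the difference between the slopes of the chords of φ over $[r,\sigma r]$ and over $[r/\sigma,r]$.

## 3.2 Interpolation on a geometric grid

For $\rho\ge1$, let
$$D_\rho=\{0\}\cup\rho^{\mathbb Z},\qquad L^k_\rho=\{cz:c\ge0,\ z\in D_\rho^k\}.$$
In particular $D_1=\{0,1\}$. A function $h$ is *submodular on* $D_\rho^k$ if $h(x\vee y)+h(x\wedge y)\le h(x)+h(y)$ there, where ∨ and ∧ are the coordinatewise maximum and minimum.

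**Definition 3.2.1.** For $h\in H$, put
$$I_1h(x)=\int_0^\infty h(\mathbf 1_{\{i:\,x_i>c\}})\,dc,\qquad I_\rho h(x)=\frac1{\rho-1}\int_1^\rho h(\lceil x/c\rceil)\,dc\quad(\rho>1).$$
Here $\lceil\cdot\rceil$ rounds each coordinate up to the nearest element of $D_\rho$.

The operator $I_\rho$ is linear and commutes with permuting, identifying and adding variables.

**Proposition 3.2.2.**

1. *For each $x\in\mathbb R^k_+$ there are at most $k+1$ points $z_j\in D^k_\rho$ and numbers $\lambda_j\ge0$ such that $x=\sum\lambda_jz_j$ and $I_\rho h(x)=\sum\lambda_jh(z_j)$ for all $h$.*
2. *We have $I_\rho h\in H$, and $I_\rho h=h$ on $L_\rho^k$. If $h$ is IPH, so is $I_\rho h$.*
3. *If $h$ is submodular on $D_\rho^k$, then $I_\rho h$ is convex.*

*Proof.* The Lovász extension of a function $F$ on $\{0,1\}^k$ is
$$\theta\mapsto\int_0^1F(\mathbf 1_{\{i:\,\theta_i>c\}})\,dc,\qquad\theta\in[0,1]^k.$$
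It is affine on each simplex given by an ordering of the coordinates, and it is convex if and only if $F$ is submodular [12]. This gives the statements for $\rho=1$.

Let $\rho>1$. Write each positive coordinate as
$$x_i=\rho^{m_i}\big(1+(\rho-1)\theta_i\big),\qquad m_i\in\mathbb Z,\quad\theta_i\in[0,1]. \tag{3.4}$$
For $1<c<\rho$, the number $\lceil x_i/c\rceil$ equals $\rho^{m_i+1}$ if $\theta_i>(c-1)/(\rho-1)$, and $\rho^{m_i}$ otherwise. Its average over $c$ is $x_i$. This proves 1 and shows that $I_\rho h=h$ on $D_\rho^k$. It also shows that on each box $\prod_i[\rho^{m_i},\rho^{m_i+1}]$, the function $I_\rho h$ is the Lovász extension of the values at the corners.

Next,
$$I_\rho h(x)=\frac1{\rho-1}\int_1^\rho h(c\lceil x/c\rceil)\,\frac{dc}c,$$
and $c\lceil x/c\rceil$ is unchanged when $c$ is replaced by $\rho c$. We may therefore integrate over any interval $[a,\rho a]$, and a change of variable gives homogeneity. Continuity follows by dominated convergence. Monotonicity is preserved because rounding is monotone. This proves 2.

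Under the hypothesis of 3, $I_\rho h$ is convex on each box. Every positive point has a multiple in the interior of a box. By homogeneity, $I_\rho h$ is locally convex on the open orthant. It is therefore convex there, and by continuity on the closed orthant. □

## 3.3 Three types of classes

**Definition 3.3.1.** Let $h\in H$ have $k$ variables.

1. $h\in\mathcal V$ if $h(\sum_jt_j\mathbf 1_{B_j})\ge\sum_jt_jh(\mathbf 1_{B_j})$ for every partition $\{B_j\}$ of $\{1,\dots,k\}$ and all $t_j\ge0$.
2. $h\in\mathcal C$ if $h$ is convex.
3. $h\in\mathcal L_\rho$, where $\rho\ge1$, if $h$ is submodular on $D_\rho^k$ and $h\ge I_\rho h$.

The class $\mathcal V$ contains the concave functions and also, for example, the median of three variables. The class $\mathcal L_1$ contains the nonconvex function $\min\{u+v,\frac32\max(u,v)\}$.

For two variables and $\rho>1$, formula (3.3) gives a simple test. We have $h\in\mathcal L_\rho$ exactly when the broken line through the points $(\rho^m,\varphi(\rho^m))$ is convex and lies nowhere above the profile φ.

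# Chapter 4. Global optimization problem for sums of IPH functions

We first give algorithms for the classes just defined. Sections 4.2–4.6 then show that the list is complete.

## 4.1 Feasible families

**Theorem 4.1.1.** *Let Γ be a finite family of polynomial-time computable IPH functions. Suppose it is contained in $\mathcal V$, in $\mathcal C$, or in $\mathcal L_\rho$ for a polynomial-time computable ρ. Then a point of Δ with value within ε of the optimum of Min(Γ) can be found in time polynomial in the size of the instance and $\log(1/\varepsilon)$. The same holds for Max(Γ) if $-\Gamma$ is contained in one of these classes.*

*Proof.* If $\Gamma\subset\mathcal V$, apply the definition to each term of (2.1), grouping the positions that hold the same variable. This gives $f(x)\ge\sum_ix_if(e_i)$, so a vertex is optimal. The inequality is reversed if $-\Gamma\subset\mathcal V$.

Now let $F$ be a convex IPH function that can be evaluated in polynomial time. Apply Theorem 2.2.4 to its epigraph over Δ, truncated at a rational height exceeding $F(\mathbf 1)+1$. For any δ we obtain a rational point $x$ within δ, in each coordinate, of a δ-optimal point $x'\in\Delta$. Put $x''=(x+\delta\mathbf 1)/|x+\delta\mathbf 1|$. Since $x'\le x+\delta\mathbf 1\le x'+2\delta\mathbf 1$, sublinearity gives
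$$F(x'')\le F(x')+2\delta F(\mathbf 1).$$
To maximize a concave $F$, use the hypograph and the inequality $F(x'')\ge F(x')/(1+2n\delta)$. This settles the class $\mathcal C$.

If $\Gamma\subset\mathcal L_\rho$, then $F=I_\rho f$ is a convex IPH function and $F\le f$. For $x\in\Delta$, Proposition 3.2.2 gives
$$F(x)=\sum_j\lambda_jf(z_j),\qquad\sum_j\lambda_j|z_j|=1.$$
Hence $f(z_j/|z_j|)\le F(x)$ for one of the nonzero $z_j$. It suffices to minimize $F$ and take the best of these at most $n+1$ points.

The value $F(x)$ and the points $z_j$ are obtained by sorting the numbers $\theta_i$ in (3.4). If ρ is irrational, choose integers $m_i$ and rationals $\theta_i\in[0,1]$ that satisfy (3.4) up to a factor $1\pm\delta$, and approximate the $z_j$ in the same way. By (3.1), each of these steps changes the values by a factor $1\pm\delta$.

If $-\Gamma\subset\mathcal L_\rho$, then $F$ is concave, $F\ge f$, and the same procedure maximizes $f$. □

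## 4.2 Expressible functions and definable cones

From here through Theorem 4.6.1, Γ is any finite subset of $H$.

**Definition 4.2.1.** The *expressible* functions form the smallest subset of $H$ that contains Γ and all linear functions, with coefficients of either sign, and is closed under:

1. nonnegative linear combinations, and permuting, identifying and adding variables;
2. limits that are uniform on the simplex;
3. passing from $h(x,y)$ to $\min_{y\ge0}h(x,y)$, provided that $h(0,y)>0$ for all $y\ne0$.

In 3, Lemma 3.1.1 gives $h(x,y)\ge c|y|-C|x|$ with $c>0$. Hence all minimizers satisfy $|y|\le B|x|$ for a constant $B$, and the minimum belongs to $H$.

A *Γ-sum* is a function of the form (2.1) in which the rational numbers $a_i$ may have either sign.

**Lemma 4.2.2.** *If $h$ is expressible and $\eta>0$, there are a Γ-sum $\Phi(x,y)$ and a constant $B$ such that:*

- *$\Phi(x,y)\ge h(x)-\eta|x|$ for all $x,y$;*
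- *for each $x$ there is $y$ with $|y|\le B|x|$ and $\Phi(x,y)\le h(x)+\eta|x|$.*

*Proof.* The functions having this property for every η include Γ and the linear functions. They are closed under sums (using disjoint auxiliary variables), nonnegative rational multiples, substitutions of variables and limits. Hence they are also closed under nonnegative real multiples.

Let $m(x)=\min_yh(x,y)$ as in operation 3, with minimizers satisfying $|y|\le B'|x|$. Take $\Phi(x,y,z)$ for $h$ and a rational η. Then $\Phi+\eta|y|\ge m(x)-\eta|x|$ everywhere. For a minimizer $y$ and a suitable $z$, we have $\Phi+\eta|y|\le m(x)+\eta(1+2B')|x|$. □

**Definition 4.2.3.** A cone $Z$ is *definable* if it is the zero set of some $d\in H$, $d\ge0$, with the following property: for every $\eta>0$ there is an expressible $p$ such that $p\ge d$ everywhere and $p\le\eta|x|$ on $Z$.

Let $Z$ be definable, and let $q\in H$ be nonnegative on $Z$. Lemma 3.1.1 gives $q+Md+\frac\eta2|x|\ge0$ for some $M$. Replacing $d$ by a suitable expressible majorant, we obtain an expressible $p$ with
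$$q+p\ge0\ \text{ everywhere},\qquad p\le\eta|x|\ \text{ on }Z. \tag{4.1}$$
In particular, the choice of $d$ in the definition does not matter. The whole orthant is definable.

**Lemma 4.2.4.**

1. *Finitely many definable conditions, each imposed on some of the variables, determine a definable cone.*
2. *If $Z$ is definable and $h$ is expressible and nonnegative on $Z$, then $\{x\in Z:h(x)=0\}$ is definable.*
3. *Let $Z$ be a definable cone in variables $(x,y)$ with no nonzero point of the form $(0,y)$. Then its projection to $x$ is definable.*
4. *For $Z$ as in 3 and an expressible $h$, the function $m(x)=\min\{h(x,y):(x,y)\in Z\}$ is expressible, provided it is everywhere defined and continuous.*

*Proof.* For 1, add the functions $d$ and add the functions $p$.

For 2, let $d$ be the distance to the new cone. Lemma 3.1.1 gives $M$ such that $q=Mh-d+\eta|x|\ge0$ on $Z$. With $p$ from (4.1), the expressible function $Mh+\eta|x|+p$ is at least $d$ everywhere and at most $2\eta|x|$ on the new cone.

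For 3 and 4, compactness gives $|y|\le B|x|$ on $Z$. Suppose that $q\in H$ and $h(x,y)\ge q(x)$ on $Z$. Apply (4.1) to $h-q$, and put
$$m_\eta(x)=\min_{y\ge0}\big(h(x,y)+p(x,y)+\eta|y|\big).$$
The function being minimized is at least $q(x)+\eta|y|$. Thus $m_\eta$ is expressible and $m_\eta\ge q$. For $(x,y)\in Z$, we also have
$$m_\eta(x)\le h(x,y)+\eta(1+2B)|x|.$$
Taking $h=0$ and letting $q$ be the distance to the projection proves 3. Taking $q=m$ and letting $\eta\to0$ proves 4. □

## 4.3 The group of a family

**Definition 4.3.1.** Let $G$ be the set of $r>0$ for which the ray $\{(u,v):u=rv\}$ is definable.

By Lemma 4.2.4, replacing a variable by $r$ times a variable, with $r\in G\cup\{0\}$, preserves expressibility.

**Proposition 4.3.2.** *The set $G$ is empty, or equals $\rho^{\mathbb Z}$ for some $\rho\ge1$, or equals $(0,\infty)$.*

*Proof.* Suppose $G\ne\emptyset$. Exchanging the variables shows that $G$ is closed under inversion. Projecting the cone $\{u=rw,\ w=r'v\}$ shows that it is closed under products. So $G$ is a group.

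Let $r_\nu\in G$ tend to $r>0$. Since $1\in G$, there are expressible functions $p\ge|u-v|$ that are arbitrarily small on the diagonal. The functions $p(u,rv)=\lim p(u,r_\nu v)$ are expressible and show that $r\in G$. Thus $G$ is a closed subgroup of $(0,\infty)$, and these are exactly the groups listed. □

**Proposition 4.3.3.**

1. *Every expressible function has a minimizer $z$ on the simplex such that $z_i/z_j\in G$ whenever $i\ne j$ and $z_i,z_j>0$.*
2. *If $G\neq\emptyset$, there is an expressible $R(u,v)\ge0$ that vanishes exactly when $u=v$.*

*Proof.* Let $h$ be expressible. The concave function $\mu(a)=\min_\Delta(h(x)-a\cdot x)$ is differentiable almost everywhere. Each minimizer $z$ gives a supergradient $-z$, so the minimizer is unique for almost every $a$.

For such $a$, the function $h-a\cdot x-\mu(a)|x|$ is expressible and nonnegative, and vanishes only on the ray through $z$. Projecting this ray to two coordinates gives $z_i/z_j\in G$. Let $a\to0$ and take a limit point of the minimizers. Since $G$ is closed in $(0,\infty)$, this proves 1.

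For 2, take an expressible $h\ge|u-v|$ with $h(1,1)\le1$. It is at least 1 at both vertices and at most $1/2$ at the midpoint. For small $a$ as above, the unique minimizer is therefore interior. We obtain a nonnegative expressible function vanishing only on a ray $u=rv$ with $r\in G$. Replace $u$ by $ru$. □

## 4.4 Reduction from the maximum cut problem

**Definition 4.4.1.** The family Γ is *hard* if there are constants $\delta>0$ and $W\in\mathbb N$, and a polynomial-time map from the instances of Theorem 2.2.1 to Γ-sums Φ, such that:

- all linear coefficients of Φ satisfy $|a_i|\le W$;
- $\min_\Delta\Phi\le-\delta$ for yes-instances;
- $\min_\Delta\Phi\ge0$ for no-instances.

**Definition 4.4.2.** The family Γ has a *cut gadget* if $G\ne\emptyset$ and there are numbers $0\le a<b$ and an expressible $h$ such that the cone $T=\{(u,t):u\in\{at,bt\}\}$ is definable and
$$h(a,a,1)+h(b,b,1)>h(a,b,1)+h(b,a,1).$$

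**Theorem 4.4.3.** *A family with a cut gadget is hard.*

*Proof.* Symmetrize $h(u,v,t)$ in $u,v$, add multiples of $u+v$ and of $t$, and rescale. We may then assume that
$$h(a,a,1)=h(b,b,1)=1,\qquad h(a,b,1)=h(b,a,1)=0.$$
Put $d(u,t)=\min(|u-at|,|u-bt|)$. Fix a rational β with $0<\beta\le\gamma/(2+2b)$. Let $C$ be the constant in (3.2) for $h$ and $\eta=\beta/12$, and let $A=(3C+2)(1+b)/\kappa$.

Take an instance with edge set $E$, and orient the edges arbitrarily. We may assume that $N$ is large. Let $X$ be the expander of Theorem 2.2.2, and put $\theta=K/N+\gamma/2\le2$. Define
$$F(u,t)=\sum_{ij\in E}h(u_i,u_j,t_i)+A\sum_id(u_i,t_i)+A\sum_{ij\in X}|t_i-t_j|-\theta\sum_it_i,$$
and write $m=\sum_i(u_i+t_i)$.

For a yes-instance, let $t_i=1$ and let $u_i\in\{a,b\}$ encode the bipartition. Then
$$F\le K-\theta N=-\gamma N/2\le-\beta m.$$

For a no-instance, consider any $(u,t)$. Let τ be a median of the $t_i$, and choose $c_i\in\{a,b\}$ with $d(u_i,t_i)=|u_i-c_it_i|$. Put
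$$\xi_i=|u_i-c_i\tau|+|t_i-\tau|\le d(u_i,t_i)+(1+b)|t_i-\tau|.$$
The $c_i$ define a bipartition. By (3.2) and the degree bound,
$$\sum_{ij\in E}h(u_i,u_j,t_i)\ge\tau(K+\gamma N)-3\eta m-3C\sum_i\xi_i.$$
Also,
$$\theta\sum_i t_i\le\tau(K+\gamma N/2)+2\sum_i\xi_i.$$
By (2.2), the two sums multiplied by $A$ contribute at least $(3C+2)\sum_i\xi_i$. Therefore $F\ge-3\eta m=-\beta m/4$ everywhere.

It remains to turn $F$ into a Γ-sum. The cone $T$ and the diagonal are definable. So $A\,d(u,t)$ and $A|t-t'|$ have expressible majorants that are arbitrarily small on these cones. Replace the two majorants and $h$ by three fixed Γ-sums from Lemma 4.2.2, using new auxiliary variables for each occurrence.

Each $u_i$ and $t_i$ occurs a bounded number of times. The accuracy can thus be fixed, independently of the instance, so that the resulting Γ-sum $\Phi_0$ has two properties:

- $\Phi_0\ge F-\beta m/4$ everywhere;
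- at the point chosen for a yes-instance, $\Phi_0\le F+\beta m/4$ for suitable auxiliary variables with sum at most $Bm$, where $B$ is a constant.

Put $\Phi=\Phi_0+\beta m/2$. For no-instances, $\Phi\ge0$. For yes-instances, normalizing the chosen point gives $\min_\Delta\Phi\le-\beta/(4+4B)$. The linear coefficients are bounded because the number of occurrences of each variable is bounded. □

## 4.5 Families without a cut gadget

In this section $G\ne\emptyset$. If $G=(0,\infty)$, put $\Gamma'=\Gamma$. If $G=\rho^{\mathbb Z}$, put $\Gamma'=\Gamma\cup\{P\}$, where $P(u,v)$ is the distance from $(u,v)$ to the cone $L_\rho^2$.

**Lemma 4.5.1.** *If Γ′ is hard, so is Γ.*

*Proof.* Let $G=\rho^{\mathbb Z}$, and delete the terms containing $P$ from a Γ′-sum. By Proposition 4.3.3, the remaining Γ-sum has a minimizer in $L^n_\rho$. The deleted terms are nonnegative and vanish at this point. The two sums therefore have the same minimum on Δ. □

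For the rest of the section, "expressible" and "definable" refer to Γ′. The letter $G$ still denotes the group of Γ, which is contained in that of Γ′. We fix $R$ as in Proposition 4.3.3.

Identify a cone in $\mathbb R^2_+$ with its closed set of ratios $u/v\in[0,\infty]$. Definable sets of ratios are closed under intersection, inversion, and multiplication by elements of $G$. The set $\bar G=G\cup\{0,\infty\}$ is definable.

**Lemma 4.5.2.** *Let $S\subset\bar G$ be nonempty, definable and not an interval. Then $\{0,1\}$ is definable, or $\{1,\sigma\}$ is definable for some $\sigma\in G$ with $\sigma>1$. If $S\subset G$, the second alternative holds.*

*Proof.* First let $S=\{0,\infty\}$, so that the condition $uv=0$ is definable. Under this condition,
$$R(u,t)+R(v,t)-tR(0,1)=R(u+v,t)\ge0.$$
The zeros are the points $(u,v,t)=(t,0,t)$ and $(0,t,t)$. Projection to $(u,t)$ defines $\{0,1\}$.

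Otherwise $S$ has a gap with an endpoint in $G$. After inversion and scaling, we may assume that $1,b\in S$ and $S\cap(1,b)=\emptyset$, where $1<b\le\infty$. Let $\lambda>0$ be the minimum of $R(u,v)/(u-v)$ over the ratios in $S\cap[b,\infty]$.

The function $R-\lambda(u-v)$ is nonnegative on $S$ and positive at all ratios below 1. Its zeros in $S$ form a definable set $U=\{1\}\cup U_+$, where $U_+\subset S\cap[b,\infty]$ is closed and nonempty. Let $\sigma=\min U_+$.

If $\sigma=\infty$, then $1/U=\{0,1\}$. This cannot happen when $S\subset G$. If $\sigma<\infty$, then $\sigma\in G$ and $U\cap(\sigma/U)=\{1,\sigma\}$. □

**Lemma 4.5.3.** *If $G\ne\{1\}$ and $\{0,1\}$ is definable, then $\{1,\sigma\}$ is definable for some $\sigma\in G$ with $\sigma>1$.*

*Proof.* The function $h_0=R-uR(1,0)-vR(0,1)$ vanishes on both axes, and $h_0(1,1)<0$. Choose λ with $0<2\lambda<-h_0(1,1)$, and put
$$h_1(u,v)=\min_{w\in\{0,v\}}\big(h_0(u,w)+\lambda w\big)=\min\big(0,\ h_0(u,v)+\lambda v\big),$$
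$$h_2(u,v)=\min_{w\in\{0,u\}}\big(h_1(w,v)+\lambda w\big)=\min\big(0,\ h_1(u,v)+\lambda u\big).$$
Both are expressible by Lemma 4.2.4. The first vanishes when $u/v$ is small. The second vanishes when $u/v$ is small or large. Thus the profile φ of $h_2$ is nonpositive, is supported in a compact interval $J\subset(0,\infty)$, and has $\varphi(1)<0$.

Let $-\mu<0$ be the minimum of φ on $G$, attained at α. Choose $c\in G$ so large that $J$ and $cJ$ are disjoint. The function
$$h_2(u,v)+h_2(u/c,v)+\mu v$$
is nonnegative on $\bar G$. Its zero set $S$ in $\bar G$ contains α and $c\alpha$, but omits 0 and the points between $J$ and $cJ$.

Hence $S\cap(c\alpha^2/S)$ is a definable subset of $G$ that contains α and $c\alpha$ and is not an interval. Apply Lemma 4.5.2. □

**Lemma 4.5.4.** *Suppose that Γ′ has no cut gadget and that $\{a,b\}$ is definable, where $0\le a<b<\infty$. For every expressible $h$ of $k\ge2$ variables, all $r,r'\in G$ and all $z\in(G\cup\{0\})^{k-2}$,*
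$$h(ra,r'a,z)+h(rb,r'b,z)\le h(ra,r'b,z)+h(rb,r'a,z).$$

*Proof.* Otherwise the expressible function $(u,v,t)\mapsto h(ru,r'v,tz)$ gives a cut gadget. □

The next proposition is the central step. Convexity on a coarse grid is turned, by averaging, into a way of defining finer pairs.

**Proposition 4.5.5.** *Suppose that Γ′ has no cut gadget and that $\{1,\sigma\}$ is definable, where $\sigma\in G$ and $\sigma>1$.*

1. *If $G=\rho^{\mathbb Z}$, then $\{1,\rho\}$ is definable.*
2. *If $G=(0,\infty)$, then every expressible function of two variables is convex.*

*Proof.* Let φ be the profile of $R$. By Lemma 4.5.4 and (3.3), $\Lambda_\sigma\varphi\ge0$ on $G$. Moreover,
$$\Lambda_\sigma\varphi(1)=R(\sigma,1)+R(1,\sigma)>0.$$

*Part 1.* Write $\sigma=\rho^m$, and put
$$\psi(u)=\sum_{i,j=0}^{m-1}\rho^{-j}\varphi(\rho^{i+j}u).$$
This is the profile of an expressible function. In terms of the operator $E\varphi(u)=\varphi(\rho u)$, we have $\Lambda_\rho=\rho E^{-1}(E-1)(E/\rho-1)$. Summing the two geometric series gives
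$$\Lambda_\rho\psi(r)=\frac\rho\sigma\,\Lambda_\sigma\varphi(\sigma r/\rho).$$
So $\Lambda_\rho\psi$ is nonnegative on $G$ and positive at one point of $G$.

A sum of two dilates of ψ by elements of $G$ gives a profile χ with $\Lambda_\rho\chi\ge0$ on $G$, and with strict inequality at 1 and at ρ. Subtract an affine function so that $\chi(1)=\chi(\rho)=0$. The slopes of the successive chords of χ are nondecreasing, negative to the left of 1, and positive to the right of ρ. For some $c>0$, therefore,
$$\chi(u)\ge c\max(0,\ 1-u,\ u-\rho)\qquad(u\in G).$$
By continuity, the corresponding function of two variables is also positive at the ratios 0 and ∞. Its zeros in $\bar G$ are exactly 1 and ρ.

*Part 2.* Put
$$\psi(u)=\int_1^\sigma\!\!\int_1^\sigma\varphi(\alpha\beta u)\,\frac{d\alpha}\alpha\,\frac{d\beta}{\beta^2}.$$
Taking limits of Riemann sums shows that ψ is the profile of an expressible function. With $\omega(u)=\int_u^{\sigma u}\varphi(y)\,dy/y$, we have $\psi(u)=u\int_u^{\sigma u}\omega(y)\,dy/y^2$. Hence ψ is $C^2$ on $(0,\infty)$, and differentiation gives
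$$u\psi'(u)-\psi(u)=\omega(\sigma u)/\sigma-\omega(u),\qquad \sigma u^2\psi''(u)=\Lambda_\sigma\varphi(\sigma u).$$
Thus ψ is convex and $\psi''(1/\sigma)>0$. After a dilation and the subtraction of a tangent, we obtain an expressible $Q$ whose profile χ is convex and $C^2$ on $(0,\infty)$, with
$$\chi(1)=\chi'(1)=0,\qquad\chi''(1)>0.$$
In particular, $Q\ge0$ vanishes only on the diagonal.

Take any $\varepsilon>0$ such that $\chi''>0$ on $[1,1+\varepsilon]$. Consider the convex function
$$w\mapsto\sigma\chi(w/\sigma)+M\chi(w).$$
Its derivative is negative at 1, and is positive at $1+\varepsilon$ when $M$ is large. It then has a unique minimizer $\sigma'\in(1,1+\varepsilon)$. Write its minimum as $\lambda(\sigma-1)$.

On the definable cone $\{(w,t,v):v\in\{t,\sigma t\}\}$, the function
$$Q(w,v)+MQ(w,t)-\lambda(v-t)$$
is nonnegative. It vanishes exactly on the rays through $(1,1,1)$ and $(\sigma',1,\sigma)$. Projection to $(w,t)$ shows that $\{1,\sigma'\}$ is definable.

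By Lemma 4.5.4 and (3.3), the profile of every expressible function of two variables has a convex piecewise linear interpolant on the grid $(\sigma')^{\mathbb Z}$. Letting $\varepsilon\to0$ shows that the profile is convex. □

**Lemma 4.5.6.** *If $G=(0,\infty)$ and all expressible functions of two variables are convex, then all expressible functions are convex.*

*Proof.* We use induction on the number $k\ge3$ of variables. Write the function as $h(u,t,y)$ with $y\in\mathbb R_+^{k-2}$, and fix a positive point $(u_0,t_0,y_0)$.

The function $(c,y)\mapsto h(cu_0,ct_0,y)$ is expressible and has $k-1$ variables, so it is convex. Let $p$ be a subgradient of $h(u_0,t_0,\cdot)$ at $y_0$. Divide the subgradient inequality at $y_0+\lambda z$ by λ and let $\lambda\to\infty$. This gives $h(0,0,z)\ge p\cdot z$ for $z\ge0$. Consequently, for $\eta>0$, the function
$$m(u,t)=\min_{y\ge0}\big(h(u,t,y)-p\cdot y+\eta|y|\big)$$
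is expressible, and hence convex.

Since $|y|$ is linear on the orthant, $m(u,t)+p\cdot y-\eta|y|$ is a convex minorant of $h$. By the subgradient inequality, it is within $\eta|y_0|$ of $h$ at the chosen point. Thus $h$ is a supremum of convex functions on the open orthant. Continuity completes the proof. □

## 4.6 NP-hardness of the GO problem for all other families

**Theorem 4.6.1.** *Every finite $\Gamma\subset H$ is hard, or is contained in $\mathcal V$, in $\mathcal C$, or in $\mathcal L_\rho$ for some $\rho\ge1$.*

*Proof.* Suppose first that $G=\emptyset$. By Proposition 4.3.3, every expressible function has a minimizer at a vertex. For $g\in\Gamma$ and a partition $\{B_j\}$, the expressible function
$$t\mapsto g\Big(\sum_j t_j\mathbf 1_{B_j}\Big)-\sum_j t_jg(\mathbf 1_{B_j})$$
vanishes at all vertices. It is therefore nonnegative, and $\Gamma\subset\mathcal V$.

Now let $G\ne\emptyset$, and suppose that Γ is not hard. By Lemma 4.5.1 and Theorem 4.4.3, Γ′ has no cut gadget.

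*The case $G=(0,\infty)$.* Suppose that an expressible $h$ of two variables is not convex. On the segment Δ, take a maximal interval where $h$ exceeds its convex envelope. The envelope agrees on this interval with a linear minorant ℓ of $h$. The zero set of $h-\ell$ contains the endpoints of the interval and none of its interior.

Lemmas 4.5.2 and 4.5.3 now give a definable pair $\{1,\sigma\}$. By Proposition 4.5.5, $h$ is convex, a contradiction. Lemma 4.5.6 therefore gives $\Gamma\subset\mathcal C$.

*The case $G=\rho^{\mathbb Z}$.* The set $\bar G$ is definable for Γ′ and is not an interval. If $\rho=1$, Lemma 4.5.2 makes $\{0,1\}$ definable. If $\rho>1$, Lemmas 4.5.2 and 4.5.3 and Proposition 4.5.5 make $\{1,\rho\}$ definable.

By Lemma 4.5.4, each $g\in\Gamma$ satisfies the submodular inequality on every elementary two-dimensional cell of $\{0,1\}^k$ or of $(\rho^{\mathbb Z})^k$, respectively. On a product of such chains this implies submodularity [18]. When $\rho>1$, continuity extends it to points with zero coordinates. So $g$ is submodular on $D_\rho^k$, and $I_\rho g$ is convex.

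For a positive point $x$, let ℓ be a linear minorant of $I_\rho g$ with $\ell(x)=I_\rho g(x)$. The function $g-\ell$ is expressible for Γ and is nonnegative on $L_\rho^k$. By Proposition 4.3.3, it is nonnegative everywhere. Hence $g(x)\ge I_\rho g(x)$. By continuity, $g\in\mathcal L_\rho$. □

**Theorem 4.6.2 (Classification).** *Let Γ be a finite family of continuous IPH functions.*

1. *Suppose Γ is contained in $\mathcal V$, in $\mathcal C$, or in $\mathcal L_\rho$ for some $\rho\ge1$. If its members, and ρ in the last case, are polynomial-time computable, then Min(Γ) can be solved to absolute accuracy ε in time polynomial in the size of the instance and $\log(1/\varepsilon)$.*
2. *If Γ is contained in none of these classes, there is a constant $r>1$, depending only on Γ, such that approximating Min(Γ) within ratio $r$ is NP-hard.*

*Both statements hold for Max(Γ), with the containment conditions imposed on $-\Gamma$.*

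*Proof.* Part 1 is Theorem 4.1.1.

In part 2, Γ is hard by Theorem 4.6.1. With Φ, δ and $W$ as in Definition 4.4.1, the function $f=\Phi+W|x|$ is an instance of Min(Γ). Its minimum is at most $W-\delta$ for yes-instances and at least $W$ for no-instances.

For maximization, take Φ for the family $-\Gamma$ and put $f=W|x|-\Phi$. This is an instance of Max(Γ). Its maximum is at least $W+\delta$ for yes-instances and at most $W$ for no-instances. □

**Corollary 4.6.3.** *Let $s$ be the function (1.1), let $\sigma>0$ be rational, and let $\Gamma=\{s,\ \max(u,\sigma v)\}$. Then Min(Γ) falls under part 1 of Theorem 4.6.2 if $\sigma\in4^{\mathbb Z}$, and under part 2 otherwise.*

*Proof.* The convex envelope of the profile of $s$ has slopes $0,\frac13,\frac12$ and corners at 1 and 4. It differs from the profile exactly on $(1,4)$. Thus $s\in\mathcal L_4$ and $s\notin\mathcal C$. We have $s\notin\mathcal V$ because $s(1,1)<s(1,0)+s(0,1)$, and $s\notin\mathcal L_1$ because $I_1s(4,1)=\frac52>s(4,1)$.

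If $s\in\mathcal L_\rho$ with $\rho>1$, the interpolating broken line must equal the envelope. So $\rho^{\mathbb Z}$ contains 4 and avoids $(1,4)$, which forces $\rho=4$. Finally, $\max(u,\sigma v)\in\mathcal L_4$ exactly when its corner σ is a grid point. □

**Corollary 4.6.4.** *Let Γ be a finite family of IPH functions that are differentiable on the open orthant. Unless $\Gamma\subset\mathcal V$ or $\Gamma\subset\mathcal C$, approximating Min(Γ) within some constant ratio is NP-hard.*

*Proof.* It suffices to show that a differentiable $g\in\mathcal L_\rho$ lies in $\mathcal V$. Each affine piece of the convex function $I_\rho g$ is a minorant of $g$ touching it at the vertices of the corresponding simplex. It is therefore the tangent to $g$ at every positive vertex of that simplex. Any two simplices are joined by a chain in which consecutive simplices share a positive vertex. So $I_\rho g$ is linear.

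Thus $g$ has a linear minorant that agrees with it on all indicator vectors, and $g\in\mathcal V$. □

For example, the single block $\sqrt{uv+w^2}$, which is of the form $\sqrt{[Ax,x]}$ listed in [16], gives a hard problem. It is not convex on $w=0$, and it violates the definition of $\mathcal V$ for the partition $\{1,2\},\{3\}$.

## 4.7 The approximation ratio

The proof of Theorem 4.6.1 does not use monotonicity. What monotonicity supplies in the hard cases is a bound on the approximation ratio that does not depend on $n$.

**Theorem 4.7.1.**

1. *If the IPH functions in Γ have at most $k$ variables, then every instance satisfies $\min_if(e_i)\le k\min_\Delta f$.*
2. *Let $k\ge3$, and let Γ consist of the maximum and the minimum of $k$ variables. Approximating Min(Γ) within any constant ratio below $k-\frac k{k-1}$ is NP-hard.*

*Proof.* Let $h$ be a term of (2.1), regarded as a function of all $n$ variables. Since $h$ is IPH, $h(x)\ge x_ih(e_i)$ for every $i$. At most $k$ of the numbers $h(e_i)$ are nonzero, so $kh(x)\ge\sum_ix_ih(e_i)$. Summing over the terms proves 1.

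For 2, take a hypergraph from Theorem 2.2.3 with edge set $E$, and put
$$f(x)=n^{1-k}\sum_{i_1,\dots,i_k=1}^n\max(x_{i_1},\dots,x_{i_k})+kn\sum_{e\in E}\min_{i\in e}x_i.$$
Since $f=I_1f$, Proposition 3.2.2 shows that $\min_\Delta f$ is the minimum of $f(\mathbf 1_S)/|S|$ over nonempty sets $S$.

If $S$ contains an edge, this quotient is at least $k$. If $S$ is independent and $p=|S|/n$, it equals
$$\frac{1-(1-p)^k}{p}=\sum_{j=0}^{k-1}(1-p)^j.$$
The minimum is therefore at most $(1-\frac1{k-1}-\delta)^{-1}$ in the first case of Theorem 2.2.3, and at least $k(1-\delta)^{k-1}$ in the second. As $\delta\to0$, the quotient of these bounds tends to $k-\frac k{k-1}$. □

# Chapter 5. Conclusion

We have classified the finite families of continuous IPH functions by the complexity of optimizing their weighted sums on the unit simplex. Assuming P ≠ NP and polynomial-time computable data, minimization to arbitrary accuracy is feasible in exactly three situations: all terms satisfy the vertex inequality, all are convex, or all lie above their convex interpolants on one common geometric grid.

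The third situation allows local minima that are not global. It gives nothing new for differentiable terms, and it can be destroyed by changing one constant in a convex term. Outside these situations, the minimum is NP-hard to approximate within some constant ratio, although monotonicity keeps the best vertex within ratio $k$ for terms of at most $k$ variables.
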